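# A Martingale-Free Proof of Convergence for Fault/Noise-Injection-Based Online Learning in RBF Networks

Claude

*Autonomous unpublished manuscript*

***Abstract*—Ho, Leung, and Sum showed that six online fault/noise injection algorithms for radial basis function (RBF) networks converge with probability one, and identified the objective functions they minimize. Their proof checks the hypotheses of the Gladyshev theorem six times, and that theorem in turn rests on martingale convergence. This paper gives one short, self-contained proof for all six algorithms, with the same step sizes and noise models. If $r_t$ is the distance of the weight vector from its limit, then the increments of $(r_t/(1+r_t))^3$ are absolutely summable in expectation, and convergence follows at once. No martingale, stopping time, or maximal inequality is used. The objective functions come from two computations of a mean. Two of the original statements need adjustment: the multiweight fault formula has a sign error, and the input noise formula holds for the linearized update. The corrected statements are proved, together with the exact result for input noise.**

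***Index Terms*—Almost sure convergence, fault tolerance, noise injection, objective functions, RBF networks.**

## I. Introduction

A NEURAL network built in hardware has to work with imprecise weights and failed components. A common way to prepare it is to simulate such defects while it learns. Sequin and Clay [16] did so with node faults, and Murray and Edwards [11] with weight noise. Bishop [4] and An [2] related noise in the inputs to regularization.

Ho, Leung, and Sum [8] determined what these online procedures converge to in an RBF network. Their main result [8, Ths. 2–7] gives an almost sure limit and an objective function for training with each of the following:

A) additive input noise;
B) additive or multiplicative weight noise;
C) multiplicative node noise;
D) multiweight fault;
E) multinode fault;
F) multinode fault together with weight decay.

Han *et al.* [7] later designed an online algorithm for tolerating weight noise. Li *et al.* [9] studied dropout in linear models, which corresponds to E), with a constant step size.

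The hard part of the result is the passage from an estimate in the mean to convergence of almost every run. In [8], it is delegated to the Gladyshev theorem [6]. The shortest treatments we know use the almost supermartingale theorem of Robbins and Siegmund [15]; see Vidyasagar [18] and, more recently, [12] and [19]. Orabona [13] and Li and Milzarek [10] instead combine the convergence of a martingale noise series with a deterministic argument that excludes oscillation.

The purpose of this paper is to replace that passage with an algebraic identity. We start from the mean square estimate common to these proofs, which goes back to Robbins and Monro [14]. We then show that a bounded cubic function of the error has finite total variation.

The use of a cube comes from Tao's alternative to the Barbălat lemma [17] (see also [5]): if $f$ is square integrable and $f'$ is bounded, then $(f^3)'=3f^2f'$ is integrable, and so $f\to0$. A related lemma for sequences appears in Alber *et al.* [1]. Our contribution is to apply this device directly to the noisy iterates, so that no convergence theorem for the noise is needed. We have not seen it used in this way before.

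Section II defines the algorithms, and Section III proves the results. Section IV compares the proof with earlier ones, and Section V concludes. The Appendix, which the main proof does not use, obtains the Gladyshev theorem itself by the same method.

## II. Fault/Noise-Injection-Based Learning

Fix a data set $\{(\mathbf x_k,y_k)\}_{k=1}^N\subset\mathbb R^n\times\mathbb R$. The network output is $\Phi(\mathbf x)^T\mathbf w$, where $\Phi$ has components $\phi_i(\mathbf x)=\exp(-\|\mathbf x-\mathbf c_i\|^2/\sigma)$ with fixed centers and width. Starting from any fixed $\mathbf w_0$, training proceeds by

$$\mathbf w_{t+1}=\mathbf w_t+\mu_t\mathbf F_t \tag{1}$$

where the deterministic step sizes satisfy

$$\mu_t\ge0,\qquad \sum_t\mu_t=\infty,\qquad \sum_t\mu_t^2<\infty. \tag{2}$$

At step $t$, a pair $(\mathbf x_t,y_t)$ is drawn uniformly from the data, and we write $\Phi_t=\Phi(\mathbf x_t)$. The noise vector $\mathbf b_t$ has $\mathcal N(0,S_b)$ entries, with $S_b>0$. The fault indicators $\beta_{i,t}$ equal one with probability $p<1$ and zero otherwise. All these draws are mutually independent. The six algorithms fall into two families.

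### A. Perturbed Node Outputs

Algorithms A, C, E, and F use

$$\mathbf F_t=(y_t-\tilde\Phi_t^T\mathbf w_t)\tilde\Phi_t-\lambda\mathbf w_t \tag{3}$$

where $\lambda\ge0$ in F, $\lambda=0$ otherwise, and

$$\tilde\Phi_t=\begin{cases}\Phi(\mathbf x_t+\mathbf b_t),&\text{A}\\ \Phi_t+\nabla_x\Phi(\mathbf x_t)\mathbf b_t,&\text{A}'\\ \operatorname{diag}(1+b_{i,t})\,\Phi_t,&\text{C}\\ \operatorname{diag}(1-\beta_{i,t})\,\Phi_t,&\text{E, F.}\end{cases} \tag{4}$$

Here A′ is the first-order version of A, which [8, eq. (21)] substitutes for A when $S_b$ is small. We treat both.

### B. Perturbed Weights

Algorithms B and D use $\mathbf F_t=(y_t-\Phi_t^T\tilde{\mathbf w}_t)\Phi_t$, where

$$\tilde{\mathbf w}_t=\begin{cases}\mathbf w_t+\mathbf b_t,&\text{B, additive}\\ \operatorname{diag}(1+b_{i,t})\,\mathbf w_t,&\text{B, multiplicative}\\ \operatorname{diag}(1-\beta_{i,t})\,\mathbf w_t,&\text{D.}\end{cases} \tag{5}$$

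## III. Main Results

Every update above is affine in the weights:

$$\mathbf F_t=\mathbf g_t-\mathbf A_t\mathbf w_t \tag{6}$$

with independent identically distributed (i.i.d.) pairs $(\mathbf A_t,\mathbf g_t)$. Their entries are bounded, or are polynomials in Gaussian variables with bounded coefficients, and hence are square integrable.

We use two facts from probability. Expectations of products of independent variables factor. Also, a series of nonnegative random variables with summable means is finite with probability one, because its sum has finite mean.

***Theorem 1:*** Consider (1), (2), and (6), where the pairs $(\mathbf A_t,\mathbf g_t)$ are i.i.d. and square integrable, with mean $(\mathbf A,\mathbf g)$. If $\mathbf A$ is symmetric positive definite, then $\mathbf w_t\to\mathbf w^*=\mathbf A^{-1}\mathbf g$ with probability one.

*Proof:* Let $a>0$ be the least eigenvalue of $\mathbf A$. Put

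$$\mathbf e_t=\mathbf w_t-\mathbf w^*,\qquad r_t=\|\mathbf e_t\|,\qquad V_t=E[r_t^2]$$

and, using the operator norm for matrices,

$$Z_t=\|\mathbf g_t-\mathbf A_t\mathbf w^*\|+\|\mathbf A_t\|,\qquad K=E[Z_t^2]<\infty.$$

The triangle inequality gives

$$\|\mathbf F_t\|\le Z_t(1+r_t). \tag{7}$$

*Step 1 (mean square estimate).* The pair $(\mathbf A_t,\mathbf g_t)$ is independent of $\mathbf w_t$. Hence $E\|\mathbf F_t\|^2\le2K(1+V_t)$, every $V_t$ is finite by induction, and $E[\mathbf e_t^T\mathbf F_t]=-E[\mathbf e_t^T\mathbf A\mathbf e_t]\le-aV_t$. Expanding $\|\mathbf e_t+\mu_t\mathbf F_t\|^2$ yields

$$V_{t+1}\le V_t-2a\mu_tV_t+2K\mu_t^2(1+V_t).$$

For all large $t$ we have $2K\mu_t\le a$, and so $a\mu_tV_t\le V_t-V_{t+1}+2K\mu_t^2$. Summing,

$$\sum_t\mu_tV_t<\infty. \tag{8}$$

*Step 2 (the cube).* Let $u_t=r_t/(1+r_t)$, so that $0\le u_t\le\min(1,r_t)$. By (7),

$$|u_{t+1}-u_t|=\frac{|r_{t+1}-r_t|}{(1+r_t)(1+r_{t+1})}\le\mu_tZ_t.$$

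The identity $v^3-u^3=3u^2(v-u)+(v+2u)(v-u)^2$ now gives

$$|u_{t+1}^3-u_t^3|\le3\mu_tZ_tr_t^2+3\mu_t^2Z_t^2. \tag{9}$$

By independence, the right side has mean at most $3\sqrt K\mu_tV_t+3K\mu_t^2$. Thus (2) and (8) show that, with probability one,

$$\sum_t|u_{t+1}^3-u_t^3|<\infty\qquad\text{and}\qquad\sum_t\mu_tu_t^2<\infty.$$

The first inequality makes $u_t$ converge. Since $\sum_t\mu_t=\infty$, the second forces the limit to be zero. Therefore $r_t=u_t/(1-u_t)\to0$. Q.E.D.

It remains to compute $\mathbf A$ and $\mathbf g$. As in [8], define the data averages

$$\mathbf H=E[\Phi_t\Phi_t^T],\qquad Y=E[y_t\Phi_t],\qquad \Gamma=E[\nabla_x\Phi(\mathbf x_t)\nabla_x\Phi(\mathbf x_t)^T]$$

and let $\mathbf Q$ be the diagonal part of $\mathbf H$. For a symmetric matrix $\mathbf R$, set

$$\begin{aligned}\mathcal L_{\mathbf R}(\mathbf w)&=\frac1N\sum_{k=1}^N\big(y_k-\Phi(\mathbf x_k)^T\mathbf w\big)^2+\mathbf w^T\mathbf R\mathbf w\\&=\mathbf w^T(\mathbf H+\mathbf R)\mathbf w-2Y^T\mathbf w+\text{const}.\end{aligned} \tag{10}$$

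If $\mathbf H+\mathbf R$ is positive definite, the unique minimizer of (10) is $(\mathbf H+\mathbf R)^{-1}Y$. Below we assume only that the inverse in this formula exists, as the statements of [8] also require.

### A. Perturbed Node Outputs

***Theorem 2:*** For Algorithms A′, C, E, and F, let $\mathbf R$ be, respectively,

$$S_b\Gamma,\qquad S_b\mathbf Q,\qquad p(\mathbf Q-\mathbf H),\qquad p(\mathbf Q-\mathbf H)+\frac{\lambda}{1-p}\mathbf I.$$

If $\mathbf H+\mathbf R$ is nonsingular, then $\mathbf w_t\to(\mathbf H+\mathbf R)^{-1}Y$ with probability one, and this limit is the unique minimizer of $\mathcal L_{\mathbf R}$.

*Proof:* By (3), $\mathbf A_t=\tilde\Phi_t\tilde\Phi_t^T+\lambda\mathbf I$ and $\mathbf g_t=y_t\tilde\Phi_t$. For a fixed data point, $\tilde\Phi_t$ has mean $\gamma\Phi_t$ for a constant $\gamma$. Let $\mathbf C$ be its covariance matrix, averaged over the data points. From (4),

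$$(\gamma,\mathbf C)=\begin{cases}(1,\ S_b\Gamma),&\text{A}'\\(1,\ S_b\mathbf Q),&\text{C}\\(1-p,\ p(1-p)\mathbf Q),&\text{E, F.}\end{cases}$$

In each case,

$$\mathbf A=\gamma^2\mathbf H+\mathbf C+\lambda\mathbf I=\gamma(\mathbf H+\mathbf R),\qquad \mathbf g=\gamma Y.$$

The first expression for $\mathbf A$ is positive semidefinite and the second is nonsingular, so $\mathbf A$ is positive definite. Apply Theorem 1 and (10). Q.E.D.

This gives Theorems 2, 4, 6, and 7 of [8], the first in the linearized form in which it is derived there. The mean update is $\mathbf g-\mathbf A\mathbf w=-(\gamma/2)\nabla\mathcal L_{\mathbf R}(\mathbf w)$, so each algorithm is a stochastic gradient descent on its objective function.

### B. Perturbed Weights

***Theorem 3:*** Let $\mathbf H$ be nonsingular. With probability one, Algorithm B converges to $\mathbf H^{-1}Y$, the unique minimizer of the mean square error $\mathcal L_{\mathbf 0}$. Likewise, Algorithm D converges to $[(1-p)\mathbf H]^{-1}Y$, the unique minimizer of $\mathcal L_{-p\mathbf H}$.

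*Proof:* For a fixed weight vector $\mathbf w$, the perturbed vector (5) has mean $\gamma\mathbf w$, where $\gamma=1$ for B and $\gamma=1-p$ for D. The mean update is therefore $Y-\gamma\mathbf H\mathbf w$. Thus $\mathbf g=Y$, and $\mathbf A=\gamma\mathbf H$ is positive definite. Apply Theorem 1 and (10) with $\mathbf R=(\gamma-1)\mathbf H$. Q.E.D.

This gives Theorems 3 and 5 of [8], with one correction. Theorem 5 is printed with the factor $1+p$ and the regularizer $+p\mathbf w^T\mathbf H\mathbf w$, owing to the sign of the last term of [8, eq. (45)]. For a direct check, take one node and one data point, with $\mathbf x_1=\mathbf c_1$ and $y_1=1$. Then $F_t=1-(1-\beta_t)w_t$, and the limit is $1/(1-p)$, not $1/(1+p)$.

### C. Input Noise Without Linearization

***Theorem 4:*** Let $\mathbf H+S_b\Gamma$ be nonsingular, and let $\tilde\Phi_t=\Phi(\mathbf x_t+\mathbf b_t)$. With probability one, Algorithm A converges to

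$$\big(E[\tilde\Phi_t\tilde\Phi_t^T]\big)^{-1}E[y_t\tilde\Phi_t] \tag{11}$$

which is the unique minimizer of $E[(y_t-\tilde\Phi_t^T\mathbf w)^2]$.

*Proof:* Here $\mathbf A=E[\tilde\Phi_t\tilde\Phi_t^T]$ and $\mathbf g=E[y_t\tilde\Phi_t]$, and the objective equals $\mathbf w^T\mathbf A\mathbf w-2\mathbf g^T\mathbf w+\text{const}$. Suppose $\mathbf v^T\mathbf A\mathbf v=0$. The Gaussian density is positive everywhere, so the continuous function $\mathbf v^T\Phi$ vanishes identically, and so does its gradient. Then $\mathbf v^T(\mathbf H+S_b\Gamma)\mathbf v=0$. This matrix is positive semidefinite and nonsingular, so $\mathbf v=\mathbf 0$. Hence $\mathbf A$ is positive definite, and Theorem 1 applies. Q.E.D.

The distinction between A and A′ is necessary. In the one-node example above, with $n=1$, we have $\mathbf H=Y=1$ and $\Gamma=0$, so A′ converges to $1$. Since $E[e^{-jb^2/\sigma}]=(1+2jS_b/\sigma)^{-1/2}$ for $j=1,2$, Algorithm A converges to

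$$\sqrt{\frac{\sigma+4S_b}{\sigma+2S_b}}=1+\frac{S_b}{\sigma}+O(S_b^2).$$

The difference comes from the second derivatives of $\Phi$, which also appear in the expansions of [2] and [4].

## IV. Direct Summation Versus Martingale Arguments

Table I collects the objective functions from Theorems 2 and 3.

**TABLE I.** Objective functions $\mathrm{MSE}(\mathbf w)+\mathbf w^T\mathbf R\mathbf w$, with limits $(\mathbf H+\mathbf R)^{-1}Y$

| Algorithm | Injection | $\mathbf R$ | Statement in [8] |
|---|---|---|---|
| A′ | Input noise, linearized | $S_b\Gamma$ | Theorem 2 |
| B | Weight noise | $\mathbf 0$ | Theorem 3 |
| C | Node noise | $S_b\mathbf Q$ | Theorem 4 |
| D | Multiweight fault | $-p\mathbf H$ | Theorem 5, sign corrected |
| E | Multinode fault | $p(\mathbf Q-\mathbf H)$ | Theorem 6 |
| F | Multinode fault and decay | $p(\mathbf Q-\mathbf H)+\frac{\lambda}{1-p}\mathbf I$ | Theorem 7 |

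There are two simplifications. The smaller one concerns [8] alone. The single bound (7) replaces its separate growth estimates and its lemma on fourth moments of Gaussian vectors.

The larger one concerns the convergence argument itself. Beyond an estimate like Step 1, the usual proofs need one of the following.

1) *A supermartingale convergence theorem* [6], [15], [18]. The estimate is made conditionally on the past, and the squared error is corrected to a supermartingale. Doob's theorem, normally proved through an upcrossing inequality, then applies.
2) *Convergence of the noise series* [10], [13]. A martingale theorem shows that the accumulated noise converges, and a separate argument controls the excursions of each path.
3) *A maximal inequality.* For a linear recursion, the first route can be shortened by stopping the supermartingale when the error first leaves a small ball. This still needs the conditional estimate, the stopping argument, and limits in the starting time and the radius.

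Each of these controls a whole path through cancellation in the noise. In Theorem 1, cancellation is used only for the numerical sequence $V_t$, and the whole pathwise argument is (9), which depends only on the size of an update.

The exponent three explains why this suffices. Taking absolute values of the increments of $u_t^2$ would produce a term of order $\mu_tr_t$, which (8) does not control. For $u_t^3$ the corresponding term is of order $\mu_tr_t^2$, exactly the quantity in (8). Dividing by $1+r_t$ keeps all moments at order two and removes any need to prove first that the weights stay bounded.

## V. Conclusion

The almost sure limits and objective functions of the six algorithms of [8] have been derived from a telescoping sum, an identity for a difference of cubes, and two computations of a mean. The step sizes need satisfy only (2), with no monotonicity, and the Gaussian noise is not truncated. The multiweight fault formula has been corrected, and input noise has been treated both with and without linearization.

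## Appendix

The method does not depend on linearity. Replacing the cube by a smooth step function gives the general theorem quoted in [8].

***Theorem 5 (Gladyshev [6]):*** Let $\mathbf w_{t+1}=\mathbf w_t+\mu_tM(\mathbf w_t,\omega_t)$, where $\mathbf w_0$ is fixed, $M$ is measurable, the $\omega_t$ are i.i.d., and (2) holds. Suppose that $E\|M(\mathbf w,\omega)\|^2\le K(1+\|\mathbf w-\mathbf w^*\|^2)$ for all $\mathbf w$, and that

$$d(\mathbf w)=-(\mathbf w-\mathbf w^*)^TE[M(\mathbf w,\omega)]$$

has a positive infimum on every shell $\rho_1\le\|\mathbf w-\mathbf w^*\|\le\rho_2$ with $0<\rho_1<\rho_2<\infty$. Then $\mathbf w_t\to\mathbf w^*$ with probability one.

*Proof:* Define $r_t$ and $V_t$ as before. Expanding the square gives

$$1+V_{t+1}\le(1+K\mu_t^2)(1+V_t)-2\mu_tE[d(\mathbf w_t)].$$

Since $d\ge0$, we have $1+V_t\le B:=(1+V_0)\prod_s(1+K\mu_s^2)<\infty$. Summing then gives $\sum_t\mu_tE[d(\mathbf w_t)]<\infty$.

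For rationals $0<\rho_1<\rho_2$, choose a smooth $f$ equal to zero on $[0,\rho_1]$ and to one on $[\rho_2,\infty)$. On the corresponding shell, $E\|M\|$ is bounded and $d$ is bounded away from zero. Hence there is a constant $C$ such that $|f''|\le C$ and

$$\big|f'(\|\mathbf w-\mathbf w^*\|)\big|\;E\|M(\mathbf w,\omega)\|\le C\,d(\mathbf w)\quad\text{for all }\mathbf w.$$

Taylor's formula and independence yield

$$E|f(r_{t+1})-f(r_t)|\le C\mu_tE[d(\mathbf w_t)]+CKB\mu_t^2$$

which is summable. With probability one, therefore, $f(r_t)$ converges for every rational pair. No such pair can then lie strictly between $\liminf r_t$ and $\limsup r_t$, so $r_t$ has a limit in $[0,\infty]$.

The limit is almost surely finite by Fatou's lemma, since $V_t\le B$. A finite positive limit would make $\sum_t\mu_td(\mathbf w_t)$ diverge. This has probability zero, because that sum has finite mean. Q.E.D.

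## References

[1] Ya. I. Alber, A. N. Iusem, and M. V. Solodov, "On the projected subgradient method for nonsmooth convex optimization in a Hilbert space," *Math. Program.*, vol. 81, pp. 23–35, 1998.

[2] G. An, "The effects of adding noise during backpropagation training on a generalization performance," *Neural Comput.*, vol. 8, no. 3, pp. 643–674, 1996.

[3] J. L. Doob, *Stochastic Processes*. New York: Wiley, 1953.

[4] C. M. Bishop, "Training with noise is equivalent to Tikhonov regularization," *Neural Comput.*, vol. 7, no. 1, pp. 108–116, 1995.

[5] B. Farkas and S.-A. Wegner, "Variations on Barbălat's lemma," *Amer. Math. Monthly*, vol. 123, 2016, arXiv:1411.1611.

[6] E. Gladyshev, "On stochastic approximation," *Theory Probab. Appl.*, vol. 10, no. 2, pp. 275–278, 1965.

[7] Z. Han, R.-B. Feng, W. Y. Wan, and C.-S. Leung, "Online training and its convergence for faulty networks with multiplicative weight noise," *Neurocomputing*, 2015.

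[8] K. I.-J. Ho, C.-S. Leung, and J. Sum, "Convergence and objective functions of some fault/noise-injection-based online learning algorithms for RBF networks," *IEEE Trans. Neural Netw.*, vol. 21, no. 6, 2010, doi: 10.1109/TNN.2010.2046179.

[9] J. Li, J. Schmidt-Hieber, and W. B. Wu, "Asymptotics of stochastic gradient descent with dropout regularization in linear models," arXiv:2409.07434, 2024.

[10] X. Li and A. Milzarek, "A unified convergence theorem for stochastic optimization methods," arXiv:2206.03907, 2022.

[11] A. F. Murray and P. J. Edwards, "Enhanced MLP performance and fault tolerance from synaptic weight noise during training," *IEEE Trans. Neural Netw.*, vol. 5, no. 5, pp. 792–802, 1994.

[12] H. H. Nguyen, Q. Nguyen, A. D. Nguyen, and S. T. Maguluri, "Almost sure convergence of nonlinear stochastic approximation: An interplay of noise and step size," arXiv:2602.10580, 2026.

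[13] F. Orabona, "Almost sure convergence of SGD on smooth non-convex functions," blog post, parameterfree.com, 2020.

[14] H. Robbins and S. Monro, "A stochastic approximation method," *Ann. Math. Statist.*, vol. 22, pp. 400–407, 1951.

[15] H. Robbins and D. Siegmund, "A convergence theorem for non negative almost supermartingales and some applications," in *Optimizing Methods in Statistics*. New York: Academic, 1971, pp. 233–257.

[16] C. Sequin and R. Clay, "Fault tolerance in artificial neural networks," in *Proc. Int. Joint Conf. Neural Netw.*, 1990, pp. 703–708.

[17] G. Tao, "A simple alternative to the Barbălat lemma," *IEEE Trans. Autom. Control*, vol. 42, no. 5, p. 698, 1997.

[18] M. Vidyasagar, "Convergence of stochastic approximation via martingale and converse Lyapunov methods," arXiv:2205.01303, 2022.

[19] S. Weissmann, "Introduction to stochastic gradient methods," arXiv:2606.03953, 2026.
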